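\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vc}[1]{{\mathbf{#1}}}
\newcommand{\ep}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\suc}{{\rm suc}}
\newcommand{\nec}{{\rm nec}}
\newcommand{\bd}{{\rm bd}}
\newcommand{\setP}{{\mathcal{P}}}

\begin{document}

\title{The capacity of non-identical adaptive\\ group testing by bisection of an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adaptive group testing of independent items with unequal probabilities of being defective. Kealy, Johnson and Piechocki bounded the success probability attainable with slightly more tests than the entropy $H$, and gave conditions under which the capacity is $1$. We give a short, self-contained proof of their theorem, with the same constants, using a simpler algorithm. The items are placed on a line at their cumulative probabilities, and the line is bisected. No bins, greedy set formation or coding trees are needed. The argument also gives a strong converse, and shows that $H+2\mu+1$ tests suffice on average with zero error, where $\mu$ is the expected number of defectives.
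\end{abstract}

\section{Introduction and notation}

\subsection{The Probabilistic model}

In group testing, which goes back to Dorfman \cite{dorfman}, we must identify the defective members of a population $\setP=\{1,\ldots,N\}$. A test examines a pool of items, and is positive exactly when the pool contains a defective. Testing is adaptive, so each pool may depend on earlier outcomes.

Let $U_i$ indicate that item $i$ is defective. As in \cite{li,kealy}, the $U_i$ are independent Bernoulli($p_i$) variables with known $p_i$. We write $\pr(\suc)$ for the probability of recovering $\vc{U}=(U_1,\ldots,U_N)$ exactly, and put
\[
\mu=\sum_i p_i,\qquad H=H(\vc{U})=\sum_i h(p_i),
\]
where $h$ is the binary entropy function. Logarithms are to base $2$, and we assume $H>0$. Items with $p_i=0$ are never tested and are left out of all sums.

\subsection{Capacity}

We use the notion of capacity from \cite{kealy}, which extends that of Baldassini, Johnson and Aldridge \cite{bja}.

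\begin{definition}
A sequence of group testing problems has \emph{weak capacity} $C$ if, for each $\epsilon>0$, the following hold for algorithms allowed $t$ tests (where $t$ varies along the sequence):
\begin{enumerate}
\item if $\liminf H/t\geq C+\epsilon$, then $\pr(\suc)$ is bounded away from $1$;
\item some sequence of algorithms has $\liminf H/t\geq C-\epsilon$ and $\pr(\suc)\to1$.
\end{enumerate}
If moreover $\pr(\suc)\to0$ in 1), then $C$ is the \emph{strong capacity}.
\end{definition}

\subsection{Main results}

The main theorem of Kealy, Johnson and Piechocki \cite{kealy} has two parts: an explicit bound on the success probability for a finite population, and the conclusion that $C=1$ in a suitable regime. We state and prove both as Theorem~\ref{thm:main} in Section~\ref{sec:main}. The only outside results used are the inequalities of Markov and Chebyshev. The proof also gives the capacity under a hypothesis which is implied by that of \cite{kealy}, and is easier to check.

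\begin{corollary}\label{cor:main}
The strong capacity is $1$ in any regime where $N\to\infty$ and $\mu+\log N=o(H)$. This includes the case $p_i\equiv p$ with $p\to0$ and $Np\to\infty$.
\end{corollary}

\section{Algorithms and existing results}

\subsection{Converse bounds}

The converse in \cite{kealy} is quoted from Li et al.\ \cite{li} in the form $\pr(\suc)\leq t/H$. This cannot hold without further conditions, since with no tests the guess $\vc{U}=\vc{0}$ is right with probability $\prod_i(1-p_i)$. We therefore prove the converse we need, in Lemma~\ref{lem:converse}. The method is the standard counting argument of source coding. It was applied to group testing with uniform priors in \cite{bja} and with general priors by Johnson \cite{johnson}, whose results include the case $p_i\equiv p$ of Corollary~\ref{cor:main}.

\subsection{Binary search algorithms}

Hwang's algorithm \cite{hwang} repeatedly tests a pool and, if it is positive, extracts one defective by binary search. For unequal $p_i$, Li et al.\ \cite{li} searched along Shannon--Fano or Huffman trees, using $2H+O(\mu)$ tests on average.

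The leading term was reduced to $H$ in \cite{kealy}. That proof discards unlikely items, and sorts the others into bins within which probabilities differ by at most a factor $\Gamma$. It then divides each bin greedily into search sets, bounds the depth of a Shannon--Fano tree on each set, counts the sets, optimises $\Gamma$ and applies Bernstein's inequality.

The closest work to ours is by Doger and Ulukus \cite{doger}, who dispense with the bins and the discarding. They repeatedly form a pool greedily from the unclassified items, prove that its total probability is at most $1$, build a new coding tree whenever it is positive, and bound the number of negative pools. For $p_i<1/2$ they obtain at most $H+3\mu+1$ tests on average, and $H+2\mu+1$ if the $p_i$ are equal. They do not treat tail bounds or capacity.

\subsection{Summary of our contribution}\label{sec:algo}

We replace the construction of sets and trees by one formula. Label the items so that $p_1\leq p_2\leq\cdots$, and place item $i$ at the point
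\[
x_i=p_1+\cdots+p_i\in(0,\mu].
\]
The \emph{blocks} are the $\lceil2\mu\rceil$ intervals $(0,\frac12],(\frac12,1],\ldots$ that cover $(0,\mu]$. All intervals are open on the left and closed on the right. To test an interval is to pool the items now in it; an empty pool is negative.

\medskip
\noindent\textbf{Algorithm.} Take each block in turn. While it holds an item and tests positive, do the following \emph{search}.
\begin{enumerate}
\item Let $I$ be the block.
\item While $I$ holds more than one item, test the left half of $I$. Replace $I$ by that half if the test is positive, and by the right half otherwise.
\item Declare the item in $I$ defective and remove it, leaving the other items in place.
\end{enumerate}
At the end, declare all remaining items non-defective.
\medskip

Halves are taken by length, regardless of the items they hold. The analysis rests on the single observation that no other item is closer than $p_i$ to item $i$.

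The ingredients are classical. Separating sorted symbols by their cumulative probabilities is the idea of Shannon's code \cite{shannon}, and Mehlhorn \cite{mehlhorn} used bisection of cumulative probabilities to build search trees. Splitting intervals of arrival times is familiar from multiaccess communication \cite{gallager,wolf}. Charging each search to the defective it finds follows \cite{kealy,doger}. The two error events in the proof of Theorem~\ref{thm:main}, and the estimate \eqref{eq:rare} for the first, are those of \cite{kealy}, building on \cite{li}. The second is handled by the usual Chernoff argument.

\section{Analysis and new bounds}

\subsection{Bounding the number of tests}

Define the weights
\[
w_i=\begin{cases}\lceil\log(1/p_i)\rceil & \text{if } p_i<1/2,\\ 0&\text{if } p_i\geq1/2.\end{cases}
\]
As noted in \cite{doger}, $-(1-p)\log(1-p)\geq p$ on $[0,\frac12]$; indeed the left side is concave, and equality holds at both ends. Hence $p_iw_i\leq h(p_i)$ for every $i$, and
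\begin{equation}\label{eq:mean}
\sum_i p_iw_i\leq H.
\end{equation}

\begin{lemma}\label{lem:count}
The algorithm always recovers $\vc{U}$, and the number $T$ of tests it uses satisfies
\begin{equation}\label{eq:count}
T\leq 2\mu+1+\sum_i w_iU_i.
\end{equation}
In particular, $\ep T\leq H+2\mu+1$.
\end{lemma}

\begin{IEEEproof}
For $j\neq i$ we have $|x_i-x_j|\geq p_{\max(i,j)}\geq p_i$. So a half-open interval of length at most $p_i$ which holds item $i$ holds no other item, and in particular every search ends. During a search $I$ always holds a defective, and we leave a block only when it has no defectives left. Thus the output is correct.

An item with $p_i\geq1/2$ is alone in its block, which costs one test. Every other block costs at most one final negative test, together with its searches. Consider the search that finds item $i$. After $k$ tests, \emph{including the positive test of the block}, $I$ holds item $i$ and has length $2^{-k}$. So this search uses at most $w_i$ tests. Summing over the $\lceil2\mu\rceil$ blocks gives \eqref{eq:count}, and \eqref{eq:mean} then bounds $\ep T$.
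\end{IEEEproof}

\subsection{A strong converse}

\begin{lemma}\label{lem:converse}
Suppose that $N\to\infty$ and $\mu+\log N=o(H)$. For fixed $\delta>0$, any algorithms using at most $(1-2\delta)H$ tests have $\pr(\suc)\to0$.
\end{lemma}

\begin{IEEEproof}
Let $Y=Y(\vc{U})=\sum_iU_i\log(1/p_i)$. Since $-(1-p)\log(1-p)\leq p\log e$, we have $\ep Y\geq H-2\mu$. For $N\geq8$ the function $p\log^2p$ increases on $(0,1/N]$, so splitting the sum at $p_i=1/N$ gives
\begin{equation}\label{eq:var}
{\rm Var}\,Y\leq\sum_ip_i\log^2p_i\leq H\log N+\log^2N.
\end{equation}
This is $o(H^2)$, so $\pr(Y<(1-\delta)H)\to0$ by Chebyshev's inequality.

Condition on any randomness used by the algorithm. It then has at most $2^{(1-2\delta)H}$ possible outputs $\vc{u}$, and each satisfies $\pr(\vc{U}=\vc{u})\leq\prod_{i:u_i=1}p_i\leq2^{-Y(\vc{u})}$. Therefore
\[
\pr(\suc)\leq\pr\bigl(Y<(1-\delta)H\bigr)+2^{-\delta H},
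\]
and both terms tend to $0$.
\end{IEEEproof}

\subsection{Controlling the error probability}\label{sec:main}

To state the theorem we need the parameters of \cite{kealy}, although the algorithm uses none of them. Put $P_e=\sqrt{\mu/H}$, define $\theta$ by
\begin{equation}\label{eq:theta}
\log\frac1\theta=\min\left(\log\frac{2N}{P_e},\ \frac{2H}{P_e}\right),
\end{equation}
and let $\setP^*=\{i:p_i>\theta\}$. Given lengths $l_i$, set
\begin{gather*}
L=\sum_{i\in\setP^*}l_i^2p_i(1-p_i),\qquad M=1+\log\frac1\theta,\\
T_{\bd}=H+3\mu+1+2\sqrt{-\mu\log(2\theta)},\\
\psi=\left(\frac{L}{4M^2}\right)^{-1/3},\qquad T_{\nec}=T_{\bd}+\psi H.
\end{gather*}
These expressions presuppose $\theta\leq1/2$ and $L>0$.

In \cite{kealy}, $l_i=\lceil\log(P/p_i)\rceil$, where $P$ is the total probability of the search set containing $i$. There an item with $p_i\geq1/2$ forms a set by itself, and every other set is closed once its total reaches $1/2$. Thus $P\leq1$ and $0\leq l_i\leq w_i$. We allow any lengths in this range.

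\begin{theorem}\label{thm:main}
Let $0\leq l_i\leq w_i$ for all $i\in\setP^*$.
\begin{enumerate}
\item The algorithm of Section~\ref{sec:algo}, stopped after at most $T_{\nec}$ tests, has
\[
\pr(\suc)\geq1-\frac12\sqrt{\frac{\mu}{H}}-\exp\left(-\Bigl(\frac{L}{4M^2}\Bigr)^{1/3}\right).
\]
\item If $\mu\to\infty$, $\mu/H\to0$ and $L/M^2\to\infty$, then $H/T_{\nec}\to1$ and $\pr(\suc)\to1$. The capacity is $C=1$, in both the weak and the strong sense.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $X=\sum_{i\in\setP^*}w_iU_i$. On $\setP^*$ we have $l_i\leq w_i\leq M$, so \eqref{eq:mean} gives
\begin{equation}\label{eq:LMH}
\ep X\leq H,\qquad L\leq MH.
\end{equation}

1) By Lemma~\ref{lem:count}, the algorithm finishes within $2\mu+1+(1+\psi)H\leq T_{\nec}$ tests unless an item outside $\setP^*$ is defective or $X>(1+\psi)H$. By \eqref{eq:theta}, the first event has probability at most
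\begin{equation}\label{eq:rare}
\sum_{i:p_i\leq\theta}p_i\leq\min\left(N\theta,\ \frac{H}{\log(1/\theta)}\right)\leq\frac{P_e}{2}.
\end{equation}

It remains to bound the probability of the second event by $e^{-1/\psi}$. If $\psi>2$, Markov's inequality gives the bound $1/3<e^{-1/\psi}$. Otherwise put $s=\psi/(2M)$, so that $sw_i\leq\psi/2\leq1$ on $\setP^*$. Since $e^x-1\leq x(1+x)$ on $[0,1]$,
\[
\ep e^{sX}=\prod_{i\in\setP^*}\bigl(1+p_i(e^{sw_i}-1)\bigr)\leq e^{s(1+\psi/2)H}.
\]
Markov's inequality for $e^{sX}$, followed by \eqref{eq:LMH}, now gives
\begin{align*}
\pr\bigl(X>(1+\psi)H\bigr)&\leq e^{-s\psi H/2}=e^{-\psi^2H/(4M)}\\
&\leq e^{-\psi^2L/(4M^2)}=e^{-1/\psi}.
\end{align*}

2) Here $H\to\infty$, $P_e\to0$ and $\psi\to0$, so $\pr(\suc)\to1$ by part 1). Also $M/H\leq M^2/L\to0$ by \eqref{eq:LMH}, and hence
\[
0\leq T_{\nec}-H\leq3\mu+1+2\sqrt{\mu M}+\psi H=o(H).
\]
Finally, since $M=o(H)$ and $P_e\to0$, the minimum in \eqref{eq:theta} is eventually its first term. Then $\log N\leq M=o(H)$, while $N\geq\mu\to\infty$, so Lemma~\ref{lem:converse} supplies the strong converse.
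\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
The converse is Lemma~\ref{lem:converse}. Since $w_i\leq2\log(1/p_i)$, the sum in \eqref{eq:count} has variance $o(H^2)$ by \eqref{eq:var}, and its mean is at most $H$. Chebyshev's inequality gives $\pr(T>(1+\epsilon)H)\to0$ for each $\epsilon>0$, as required. For $p_i\equiv p$, the hypothesis holds because $H\geq\mu\log(1/p)$ and $\log N=\log\mu+\log(1/p)$.
\end{IEEEproof}

\section{Discussion}

All the combinatorics of the proof is in Lemma~\ref{lem:count}, which follows from the spacing of the points $x_i$. That lemma also shows that the average $H+2\mu+1$, obtained in \cite{doger} for equal probabilities, is attainable for arbitrary $p_i$. The proof of Theorem~\ref{thm:main} shows that $T_{\bd}$ may be replaced by this smaller quantity.

\begin{remark}
The theorem in \cite{kealy} is phrased for the algorithm of that paper, whereas we attain its bounds with a different one. The number of tests is counted there as $G+\sum_{i\in\setP^*}l_iU_i$, with $G\leq T_{\bd}-H$ search sets. This is at most $T_{\bd}-H+X$, so our proof of part 1) applies to that count too. However, that count omits the positive test which opens each search; accordingly \cite{doger} quotes $T_{\bd}$ with $4\mu$ in place of $3\mu$. The bound \eqref{eq:count} includes every test.
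\end{remark}

\begin{remark}
The condition on $\log N$ in Corollary~\ref{cor:main} cannot simply be replaced by $\mu\to\infty$. Take $k$ items with $p_i=1/2$, and $2^{k^3}$ equally likely items of total probability $1/k$. Then $\mu\sim k/2$ and $H\geq k^2$. Yet testing only the first $k$ items, one at a time, succeeds with probability at least $1-1/k$.
\end{remark}

\end{document}
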